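# Adversarial Bandit Submodular Minimization at the One-Dimensional Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online minimization of submodular functions of $n$ ordered variables when only the loss of the chosen point is observed. Such functions need not be convex. For $n=1$ they are arbitrary, so the problem contains multi-armed and Lipschitz bandits. We show that polynomial-time algorithms attain the one-dimensional regret rates in every dimension, up to a polynomial in $n$ and logarithmic factors.

First, on $\{0,\dots,k-1\}^n$, we obtain regret $\tilde O(n^{7/2}\sqrt{SkT})$ with high probability against an adaptive adversary, where the comparator may change $S-1$ times. Next, we deduce regret $\tilde O(n^{7/3}S^{1/3}T^{2/3})$ for Lipschitz submodular functions on $[0,1]^n$. Finally, we give a single algorithm with regret $\tilde O(n^{7/2}\sqrt{kT})$ on adversarial losses and $\tilde O(n^7k/\Delta)$ on stochastic losses with gap $\Delta$. The exponents of $k$, $T$, $S$ and $\Delta$ are optimal. All three results rest on a new loss estimator that depends on only three coordinates.

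## 1 Introduction

Submodular functions form one of the few broad classes of non-convex functions whose global minimum can be found efficiently. A smooth function on $[0,1]^n$ is submodular when $\partial^2F/\partial x_i\partial x_j\le0$ for all $i\ne j$. Nothing is required along a single coordinate, so there may be many local minima. Examples include multi-label energies in computer vision [17], mean-field objectives [3], $\mathrm L^\natural$-convex costs [29], and the negative revenue of substitutable products under linear demand.

In pricing and similar applications, the objective changes over time and can be evaluated only by making a decision. This is the bandit model. With one variable, the optimal regret after $T$ rounds is of order $\sqrt{kT}$ for $k$ labels [1], and $T^{2/3}$ for Lipschitz losses on an interval [20]. With $n$ variables and no structure, these become $\sqrt{k^nT}$ and $T^{(n+1)/(n+2)}$.

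Submodularity avoids the exponential growth, because the loss has a convex extension in dimension $n(k-1)$ to which a convex bandit algorithm can be applied. However, the regret of general convex bandits is at least linear in the dimension [10]. A black-box reduction therefore cannot give a bound better than $k\sqrt T$, or $T^{3/4}$ for Lipschitz losses. This leaves the following question.

> *Can a polynomial-time algorithm attain the one-dimensional rates against an adversary, with only polynomial dependence on $n$?*

We answer it affirmatively in the following model. Let $\mathcal X=\{0,\dots,k-1\}^n$ with $k\ge2$, and let $T\ge2$. In round $t$, the adversary chooses a submodular function $f^t:\mathcal X\to[0,1]$, knowing everything about earlier rounds. The learner plays $x^t\in\mathcal X$ using fresh randomness and observes a number $c^t\in[0,1]$. Given everything that precedes it, $c^t$ has mean $f^t(x^t)$. The regret is

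$$R_S=\sum_{t=1}^Tf^t(x^t)-\min_{o^1,\dots,o^T}\sum_{t=1}^Tf^t(o^t),$$

where the minimum is over sequences that change value at most $S-1$ times. The usual regret is $R_1$.

### 1.1 Our contributions and techniques

Table 1 lists the results. The notation $\tilde O$ hides powers of $\log(nkT/\beta)$, where $\beta$ is the failure probability.

| Setting | Earlier polynomial-time bounds | This paper | Lower bound for $n=1$ |
|---|---|---|---|
| $\mathcal X$, fixed comparator | $\tilde O((nk)^a\sqrt T)$, $a>1$, via [5, 13] | $\tilde O(n^{7/2}\sqrt{kT})$ | $\sqrt{kT}$ |
| $\mathcal X$, changing comparator | | $\tilde O(n^{7/2}\sqrt{SkT})$ | $\sqrt{SkT}$ |
| $[0,1]^n$, Lipschitz | exponent of $T$ above $3/4$, via [5, 13] | $\tilde O(n^{7/3}T^{2/3})$ | $T^{2/3}$ |
| One algorithm, adversarial and stochastic | $T^{2/3}$ and $\log T$ rates for $k=2$ [18] | $\tilde O(n^{7/2}\sqrt{kT})$ and $\tilde O(n^7k/\Delta)$ | $\sqrt{kT}$ and $k\log T/\Delta$ |

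*Table 1. Regret bounds for bandit submodular minimization.*

#### 1.1.1 Adversarial losses on the integer lattice

A subgradient of the convex extension is determined by the values of the loss along a monotone path through $\mathcal X$. Estimating it from one observation raises three difficulties.

The first is that exploration has a cost which a linear lower bound on the loss cannot recover. We multiply the linear bound by a random positive weight of mean one, and choose the path as a function of that weight. In expectation the product is still a lower bound. Its average under the learner's distribution is larger, and the increase pays for exploration.

The second is that the natural path may alternate between coordinates about $k$ times, which gives variance of order $k^2$. We build another path by sorting lexicographically with respect to random points. Uncrossing these same points produces a distribution that covers the new path at no additional expected loss.

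The third is that $\mathcal X$ has $k^n$ points. Our weight depends on one coordinate, and the estimator on three. It therefore suffices to maintain consistent distributions on triples of coordinates, which form a polytope of polynomial size.

The outcome is a mirror descent algorithm without restarts (Theorem 1). We do not know of an earlier polynomial-time $\sqrt{ST}$ bound, even for set functions.

#### 1.1.2 Lipschitz losses on the hypercube

Since the regret grows only as $\sqrt k$, a grid with about $T^{1/3}$ labels per coordinate is affordable. This gives the exponent $2/3$ in every dimension (Theorem 2).

#### 1.1.3 Stochastic and adversarial losses with one algorithm

The estimator has the properties that make importance weighting useful for multi-armed bandits. In particular, it can be combined with the entropy-dependent learning rate of Ito, Tsuchiya and Honda [19]. The resulting algorithm keeps the $\sqrt{kT}$ rate, and has polylogarithmic regret whenever there is a gap (Theorem 3).

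### 1.2 Related work

**Offline setting.** Topkis [28] studied submodular minimization on lattices. The convex extension of a set function and its subgradients go back to Edmonds [11] and Lovász [24]. Bach [3] developed the extension for products of ordered sets and gave polynomial-time algorithms for continuous domains. Axelrod, Liu and Sidford [2] made the dependence on $n$ nearly linear.

**Online setting.** Hazan and Kale [15] introduced bandit submodular minimization for $k=2$ and proved regret $O(nT^{2/3})$. The $\sqrt T$ rate for that case follows from the convex bandit algorithms of Bubeck, Eldan and Lee [5] and Fokkema et al. [13]; see Lattimore [22]. We claim no improvement in $n$ over these methods when $k=2$ and $S=1$. Yokoyama et al. [29] obtained $O(nkT^{2/3})$ for $\mathrm L^\natural$-convex losses, a subclass of ours. Farzin, Braun and Shames [12] give $T^{3/4}$ and $T^{2/3}$ bounds for set functions. Ito [18] combined a $T^{2/3}$ adversarial rate with logarithmic stochastic regret for set functions. For general convex losses, Liu et al. [23] attain the $\sqrt{ST}$ rate by a method that does not run in polynomial time.

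**Techniques used here.** The unary encoding of labels is classical [3, 17]. Thắng and Srivastav [27] use it to reduce a non-concave online problem to online linear optimization. Paying for exploration with a curved lower bound is the principle behind [5, 13]. Local distributions are due to Sherali and Adams [26]. Conditioning them on a coordinate is a standard rounding device [4], and Christiano [9] used relaxations of this kind for online learning. Our path is related to spanning paths with low crossing number [8]. We also use the fixed-share update [16], and a logarithmic bias in the spirit of implicit exploration [25].

## 2 Preliminaries and Notation

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Running times count real arithmetic operations and draws from explicit finite distributions. Convex programs will only need to be solved to inverse polynomial accuracy.

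**Definition 1.** A function $f$ on $\mathcal X$ or on $[0,1]^n$ is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$.

**Lifting.** Let $P$ consist of the pairs $(i,u)$ with $1\le i\le n$ and $0\le u\le k$. All pairs $(i,0)$ are identified with one element $\bot$, and all pairs $(i,k)$ with one element $\top$. The sequence $(i,0),\dots,(i,k)$ is the $i$-th *column*. Put $N=n(k-1)+1$, so that $|P|=N+1$.

For $x\in\mathcal X$ and $e=(i,u)$, let $x(e)=\mathbb 1[x_i\ge u]$. We regard $x$ also as the set $\{e:x(e)=1\}$. It *separates* $e$ and $e'$ if $x(e)\ne x(e')$.

Let $\mathcal C$ be the set of vectors $Y\in[0,1]^P$ that are non-increasing along each column and have $Y(\bot)=1$ and $Y(\top)=0$. For $Y\in\mathcal C$, let

$$\operatorname{round}(Y)=\{e:Y(e)\ge\theta\}\in\mathcal X,\qquad\theta\text{ uniform in }(0,1].$$

This point has mean $Y$, and it separates $e,e'$ with probability $|Y(e)-Y(e')|$. The *extension* of $f$ is $\hat f(Y)=\mathbb Ef(\operatorname{round}(Y))$.

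**Orderings.** An *ordering* $\gamma=(e_0,\dots,e_N)$ is an enumeration of $P$ that respects every column. Its prefixes $y_s=\{e_0,\dots,e_{s-1}\}$, for $1\le s\le N$, are distinct points of $\mathcal X$. For $Y\in\mathcal C$, define

$$b_\gamma(Y)=\sum_{s=1}^Nf(y_s)\big(Y(e_{s-1})-Y(e_s)\big)=f(\mathbf 0)+\sum_{e\in P}g_\gamma(e)Y(e).\tag{1}$$

Here $g_\gamma(e_s)=f(y_{s+1})-f(y_s)$ for $1\le s<N$, and $g_\gamma(\bot)=g_\gamma(\top)=0$.

Submodularity implies diminishing returns. If $x\subseteq x'$, $e\notin x'$, and the four sets below belong to $\mathcal X$, then

$$f(x\cup\{e\})-f(x)\ge f(x'\cup\{e\})-f(x').\tag{2}$$

**Lemma 1** ([3, 11, 24]). *If $f$ is submodular, then $b_\gamma\le\hat f$ on $\mathcal C$ for every ordering $\gamma$. Equality holds at $Y$ if $Y$ is non-increasing along $\gamma$. In particular, $\hat f$ is convex and $b_\gamma(x)\le f(x)$ for all $x\in\mathcal X$.*

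*Proof.* Build $x$ by adding its elements in the order $\gamma$. By (2), adding $e$ changes $f$ by at least $g_\gamma(e)$, so $b_\gamma(x)\le f(x)$. Equality holds when $x$ is a prefix. Take $x=\operatorname{round}(Y)$ and average. Finally, $\hat f=\max_\gamma b_\gamma$ is convex. ∎

**Local distributions.** Let $\mathcal I$ be the family of nonempty sets of at most three coordinates, so $|\mathcal I|\le n^3$. Let $\mathcal Q$ be the polytope of families $q=(q_I)_{I\in\mathcal I}$, where $q_I$ is a distribution on $\{0,\dots,k-1\}^I$, and $q_{I'}$ is the marginal of $q_I$ whenever $I'\subset I$. Such a family need not come from a distribution on $\mathcal X$. Each $x\in\mathcal X$ gives an element of $\mathcal Q$ consisting of point masses.

If $\varphi$ depends only on the coordinates in $I\in\mathcal I$, we write $\langle q,\varphi\rangle$ for its mean under $q_I$. By consistency, this does not depend on the choice of $I$. We set $\mathrm{KL}(q\|q')=\sum_I\mathrm{KL}(q_I\|q'_I)$.

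**Concentration.** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $f^t$.

**Lemma 2.** *Let $\xi_t>0$ be determined by the end of round $t$. Suppose $\mathbb E_t\xi_t\le e^{a_t}$, where $a_t$ is determined by the first $t-1$ rounds and $f^t$. Then $\sum_t\ln\xi_t\le\sum_ta_t+\ln(1/\beta)$ with probability at least $1-\beta$.*

*Proof.* The product $\prod_t\xi_te^{-a_t}$ has mean at most one. Apply Markov's inequality. ∎

## 3 Bandit Submodular Minimization over the Integer Lattice

### 3.1 Exploration from local distributions

This subsection describes one round. Given $q\in\mathcal Q$, we choose a point to play and turn the observation into a loss estimate. The parameters are

$$L=\lceil\log_2k\rceil,\qquad J=\lceil\log_2T\rceil,\qquad H=\sum_{l=1}^T\frac1l,\qquad\Lambda=2\ln(12N^3T^2),$$

$$\lambda=\frac1{4(J+1)},\qquad\delta=\frac1{20\Lambda H},\qquad\kappa=\frac{5nL}{\lambda\delta},\qquad B=20n\kappa\Lambda H,\qquad V=5\kappa\Lambda BHN.$$

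Thus $V=O(n^4k\log^{12}(nkT))$. For the given $q$, put

$$z(e)=\langle q,x(e)\rangle,\qquad d(e,e')=\langle q,|x(e)-x(e')|\rangle.$$

Then $z\in\mathcal C$ and $|z(e)-z(e')|\le d(e,e')\le1$. If $e$ precedes $e'$ in a column, then $z(e)-z(e')=d(e,e')$.

**Signals.** Draw $i\in\{1,\dots,n\}$ and $r\in\{0,\dots,L-1\}$ uniformly, and draw independent uniform signs $\epsilon_0,\dots,\epsilon_{k-1}$. Let $\sigma_0(x)=\epsilon_{\lfloor x_i/2^r\rfloor}$. The resulting *signal* $\sigma$ and its *direction* $D_\sigma\in\mathbb R^P$ are

$$\sigma=\sigma_0-\langle q,\sigma_0\rangle,\qquad D_\sigma(e)=\langle q,\sigma(x)\,x(e)\rangle.$$

A signal depends on one coordinate, satisfies $|\sigma|\le2$, and has the same law as $-\sigma$.

**Sorting by keys.** Let $v_1,\dots,v_T\in\mathcal X$ be points, called *keys*, and let $\gamma_0$ be an ordering. Sort $P$ in decreasing lexicographic order of $(v_1(e),\dots,v_T(e))$, breaking ties by $\gamma_0$. Each key is non-increasing along columns, so the result $\gamma=(e_0,\dots,e_N)$ is an ordering.

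An *$m$-cell* is a maximal set of elements no two of which are separated by $v_1,\dots,v_m$. Cells are intervals of $\gamma$. Let $m(s)$ be the index of the first key that separates $e_{s-1}$ and $e_s$, and let $m(s)=T+1$ if there is none. For $m(s)\le T$, define

$$A(s)=\{l\le m(s):v_l\text{ is not constant on the }(l-1)\text{-cell of }e_{s-1}\}.$$

This set contains $m(s)$. The *load* of the key $v_l$ is the sum of $1/m(s)$ over all $s$ with $m(s)\le T$ and $l\in A(s)$.

**Uncrossing.** For $m(s)\le T$, build a list $\mathcal L(s)$ of $|A(s)|$ points as follows. Start with $y=v_{m(s)}$, and visit the other indices $l\in A(s)$ in decreasing order. At each, form $y\wedge v_l$ and $y\vee v_l$. The new $y$ is the first of these if $e_{s-1}\in v_l$, and the second otherwise. The unused point goes into the list. At the end, $y$ goes into the list as well.

**Algorithm 1: Explore$(q,\alpha)$**

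*Input:* $q\in\mathcal Q$ and $\alpha\in[1/T,\,1/(4N)]$.

1. Draw a signal $\sigma$. Independently draw $j\in\{1,\dots,J\}$ with probability proportional to $2^{-j}$. Set $w=1+j\lambda\sigma$ and $Y=z+j\lambda D_\sigma$.
2. Generate $T$ keys independently. With probability $1-\delta$, key $l$ is *plain* and $Y_l=Y$. Otherwise it is *perturbed* and $Y_l=Y+\lambda D_{\sigma'}$ for a fresh signal $\sigma'$. Let $v_l=\operatorname{round}(Y_l)$, with a fresh threshold $\theta_l$.
3. Let $\gamma_0$ list the elements $(i,u)$ by decreasing $Y$, with ties broken by increasing $u$ and then $i$. Sort by the keys to obtain $\gamma$, with prefixes $y_1,\dots,y_N$.
4. Put mass $1/(lH)$ on each key $v_l$. If every $v_l$ has load at most $B/l$, do the following for each $s$ with $m(s)\le T$: take mass $1/(BHm(s))$ from each key indexed by $A(s)$, and give that mass to each entry of $\mathcal L(s)$. In either case, call the resulting distribution $\pi$.
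5. Let $\rho$ be the law of $\operatorname{round}(z)$. Play a point $X$ drawn from
$$p=\tfrac12\pi+\big(\tfrac12-N\alpha\big)\rho+N\alpha\cdot\operatorname{Unif}\{y_1,\dots,y_N\},$$
and observe $c$.
6. If $X=y_s$ for some $s$, return the function
$$\ell(x)=\frac{c}{p(y_s)}\,w(x)\,\big(x(e_{s-1})-x(e_s)\big).$$
Otherwise return $\ell=0$.

The load condition ensures that no key gives up more mass than it has. Total mass is preserved because $|\mathcal L(s)|=|A(s)|$. The distribution $p$ is explicit and has polynomial support, so the procedure takes time $\mathrm{poly}(n,k,T)$.

The analysis uses three technical lemmas. The first shows in particular that $Y$ and all the $Y_l$ belong to $\mathcal C$.

**Lemma 3.** *Let $Z=z+aD_\sigma+a'D_{\sigma'}$, where $\sigma,\sigma'$ are fixed signals and $|a|+|a'|\le1/4$. Let $e,e'\in P$ and $d=d(e,e')$.*

1. *We have $|Z(e)-Z(e')|\le3d/2$. If $e$ precedes $e'$ in a column, then $Z(e)-Z(e')\ge d/2$. Moreover, $Z\in\mathcal C$.*
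2. *If $Z'=Z+\lambda D_{\sigma''}$ for a random signal $\sigma''$, then $\mathbb E|Z'(e)-Z'(e')|\ge\lambda d/(5nL)$.*

*Proof.* Let $\varphi(x)=x(e)-x(e')$. For any signal, $\sigma\varphi$ depends on at most three coordinates, so $|D_\sigma(e)-D_\sigma(e')|=|\langle q,\sigma\varphi\rangle|\le2d$. Hence

$$\big|(Z(e)-Z(e'))-(z(e)-z(e'))\big|\le d/2.\tag{3}$$

Together with $D_\sigma(\bot)=D_\sigma(\top)=0$, this gives the first part.

For the second part, let $\xi=D_{\sigma''}(e)-D_{\sigma''}(e')$. Since $\xi$ is symmetric,

$$\mathbb E|Z'(e)-Z'(e')|\ge\max\{|Z(e)-Z(e')|,\ \lambda\,\mathbb E|\xi|\}.$$

If $|z(e)-z(e')|>3d/4$, the first term is at least $d/4$ by (3), and we are done. Otherwise

$$\operatorname{Var}_q(\varphi)=d-(z(e)-z(e'))^2\ge7d/16.$$

Condition on the coordinate $i$ and the level $r$ of $\sigma''$. Then

$$\xi=\sum_h\epsilon_h\operatorname{Cov}_q\big(\mathbb 1[\lfloor x_i/2^r\rfloor=h],\ \varphi\big).$$

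By Jensen's inequality, $\mathbb E[\,|\xi|\mid i,r]$ is at least the absolute value of each covariance in this sum.

Suppose $e=(i,u)$ with $0<u<k$. The binary expansion of $u$ writes $\{0,\dots,u-1\}$ as a disjoint union of dyadic blocks, with at most one block at each level $r<L$. The indicators that $x_i$ lies in these blocks sum to $1-x(e)$. Therefore

$$|\operatorname{Cov}_q(x(e),\varphi)|\le\sum_{r<L}\mathbb E[\,|\xi|\mid i,r]\le nL\,\mathbb E|\xi|.$$

The final bound is trivial for $e\in\{\bot,\top\}$, and it holds for $e'$ too. Hence $\operatorname{Var}_q(\varphi)\le2nL\,\mathbb E|\xi|$. This gives $\mathbb E|\xi|\ge7d/(32nL)\ge d/(5nL)$. ∎

**Lemma 4.** *If $m(s)\le T$, then $y_s\in\mathcal L(s)$, and every submodular $f$ satisfies*

$$\sum_{y\in\mathcal L(s)}f(y)\le\sum_{l\in A(s)}f(v_l).$$

*Proof.* Each step replaces two points by their minimum and maximum, which gives the inequality. We show that the final value of $y$ is $y_s$.

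Fix $e\in P$. The step with index $l$ leaves $y(e)$ unchanged if $v_l(e)=v_l(e_{s-1})$. Otherwise it overwrites $y(e)$ with $v_l(e)$.

Suppose one of the first $m(s)$ keys separates $e$ from $e_{s-1}$, and let $v_l$ be the first that does. Then $l\in A(s)$. Indices are visited in decreasing order, so the final value of $y(e)$ is $v_l(e)$. This equals one exactly when $e$ precedes $e_{s-1}$.

Otherwise $e$ agrees with $e_{s-1}$ on the first $m(s)$ keys, so $e$ precedes $e_s$. In this case $y(e)$ keeps its initial value $v_{m(s)}(e_{s-1})=1$. In both cases $y(e)=y_s(e)$. ∎

**Lemma 5.** *Let $f$ be submodular, $Y\in\mathcal C$ and $v\in\mathcal X$. Split an ordering $\gamma'$ into intervals, on each of which $Y$ varies by at most $\tau$. Obtain $\gamma''$ by moving the elements of $v$ to the front of their intervals, keeping relative orders otherwise. Then*

$$b_{\gamma'}(Y)-b_{\gamma''}(Y)\le\tau\,\big(f(v)-b_{\gamma'}(v)\big).$$

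*Proof.* Let $a=g_{\gamma''}-g_{\gamma'}$. An element of $v$ can only lose predecessors, and any other element can only gain them. By (2), $a\ge0$ on $v$ and $a\le0$ elsewhere.

Over each interval, the sums of $g_{\gamma'}$ and $g_{\gamma''}$ telescope to the same value, so $a$ sums to zero there. It follows that

$$-\sum_ea(e)Y(e)\le\tau\sum_{e\in v}a(e)=\tau\,\big(b_{\gamma''}(v)-b_{\gamma'}(v)\big).$$

Finally, $b_{\gamma''}(v)\le f(v)$ by Lemma 1. ∎

The next lemma contains everything that the later sections need from Algorithm 1.

**Lemma 6.** *Let $f:\mathcal X\to[0,1]$ be submodular, and let $c\in[0,1]$ have conditional mean $f(X)$. The function $\ell$ returned by Algorithm 1 depends on at most three coordinates and satisfies $|\ell|\le3/(2\alpha)$. Moreover:*

- *(a) $\mathbb E\,\ell(x)\le f(x)$ for every $x\in\mathcal X$;*
- *(b) $\mathbb Ef(X)\le\mathbb E\langle q,\ell\rangle+2N\alpha$;*
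- *(c) $\mathbb E\langle q,\ell^2\rangle\le V$;*
- *(d) $\Pr[X_i\ne u]\ge\frac14(1-q_{\{i\}}(u))$ for every coordinate $i$ and label $u$.*

*Proof.* The weight $w$ depends on one coordinate and takes values in $[1/2,3/2]$. Also $p(y_s)\ge\alpha$. This proves the opening statement. Part (d) holds because $p\ge\rho/4$ and the $i$-th marginal of $\rho$ is $q_{\{i\}}$.

Given the draws of Steps 1–4, formula (1) shows that

$$\ell(x)\text{ has mean }w(x)b_\gamma(x),\qquad\langle q,\ell\rangle\text{ has mean }b_\gamma(Y).\tag{4}$$

The second identity uses $\langle q,w(x)x(e)\rangle=Y(e)$. Since $w(x)>0$, $b_\gamma(x)\le f(x)$ and $\mathbb Ew(x)=1$, part (a) follows.

For (b) and (c) we prove three claims. In all three, $\sigma$ and $j$ are fixed, so the keys are independent and identically distributed.

**Claim 1.** *With probability at least $1-1/(2NT)$, the following hold for all $e,e'\in P$.*

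- *(G1) If $m\le T+1$ and no key of index below $m$ separates $e,e'$, then $d(e,e')\le\kappa\Lambda/m$.*
- *(G2) If $m\le T+1$ and no plain key of index below $m$ separates $e,e'$, then $|Y(e)-Y(e')|\le2\Lambda/m$.*
- *(G3) For $m\le T$, at most $3m\,d(e,e')+\Lambda/2$ of the first $m$ keys separate $e,e'$.*

*Proof of claim.* Fix $e,e',m$ and write $d=d(e,e')$. By Lemma 3, a key separates $e,e'$ with probability between $d/\kappa$ and $3d/2$. It is plain and separates them with probability at least $|Y(e)-Y(e')|/2$.

Conditions (G1) and (G2) are trivial for $m=1$. For $m\ge2$, each fails with probability at most $\exp(-\Lambda(m-1)/m)\le\exp(-\Lambda/2)$.

The count $M$ in (G3) is binomial with mean at most $3md/2$, so $\mathbb E\exp(M)\le\exp(3md)$. By Markov's inequality, (G3) also fails with probability at most $\exp(-\Lambda/2)$.

There are at most $N^2$ unordered pairs and $2T$ values of $m$. The total failure probability is at most $6N^2T\exp(-\Lambda/2)=1/(2NT)$. ∎

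**Claim 2.** *Under (G1) and (G3), every key $v_l$ has load at most $B/l$.*

*Proof of claim.* Fix $l$ and put $r=\kappa\Lambda/l$. By (G1) and Lemma 3, $Y_l$ varies by at most $3r/2$ on each $(l-1)$-cell. If $v_l$ is not constant on such a cell, the cell has values of $Y_l$ on both sides of $\theta_l$. It is then contained in

$$P_l=\{e:|Y_l(e)-\theta_l|\le3r/2\}.$$

The set $P_l$ meets each column in an interval. If $e,e'$ are the ends of that interval, then $d(e,e')\le2|Y_l(e)-Y_l(e')|\le6r$ by Lemma 3.

A key that is not constant on the interval separates its ends and cuts it in exactly one place. For $l\le m\le T$, (G3) therefore bounds the number of $m$-cells meeting the interval by

$$1+18mr+\Lambda/2\le20mr,$$

where we used $mr\ge\kappa\Lambda$. Hence at most $20nmr$ of the $m$-cells meet $P_l$.

Let $n_m$ be the number of indices $s$ with $m(s)\le m$ and $l\in A(s)$. For each such $s$, the element $e_{s-1}$ lies in $P_l$ and is the last element of its $m$-cell. Thus $n_m\le20nmr$ for $m\ge l$, while $n_m=0$ for $m<l$. Summing by parts, the load equals

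$$\sum_{m=1}^T\frac{n_m-n_{m-1}}m=\frac{n_T}T+\sum_{m=1}^{T-1}\frac{n_m}{m(m+1)}\le20nrH=\frac Bl.\qquad∎$$

For the last claim, define

$$\Gamma=\mathbb E_{\sigma'}\hat f(Y+\lambda D_{\sigma'})-\hat f(Y).$$

Convexity gives $\Gamma\ge0$. A perturbed key $v$ has $\mathbb Ev=Y$ and $\mathbb Ef(v)=\hat f(Y)+\Gamma$.

**Claim 3.** *We have $\mathbb E\,b_\gamma(Y)\ge\hat f(Y)-\Gamma/8-1/T$.*

*Proof of claim.* Let $\mathcal G$ record which keys are plain, together with the values of the plain keys. This determines whether (G2) holds. Suppose first that it does.

For $1\le l\le T+1$, let $\gamma_l$ be the ordering obtained by sorting first by the plain keys of index below $l$, then by $v_l,\dots,v_T$, and then by $\gamma_0$. Then $\gamma_1=\gamma$. Plain keys are prefixes of $\gamma_0$, so $\gamma_{T+1}=\gamma_0$. Put

$$G_l=\mathbb E\big[\hat f(Y)-b_{\gamma_l}(Y)\mid\mathcal G\big].$$

Lemma 1 gives $G_{T+1}=0$. If key $l$ is plain, then $\gamma_l=\gamma_{l+1}$ and $G_l=G_{l+1}$.

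Now let key $l$ be perturbed. The plain keys of index below $l$ split $\gamma_{l+1}$ into intervals. By (G2), $Y$ varies by at most $\tau_l=2\Lambda/l$ on each of them. Moving the elements of $v_l$ to the front of these intervals produces $\gamma_l$.

Given $\mathcal G$, the key $v_l$ is independent of $\gamma_{l+1}$. As $b_{\gamma_{l+1}}$ is affine,

$$\mathbb E\big[f(v_l)-b_{\gamma_{l+1}}(v_l)\mid\mathcal G\big]=\Gamma+G_{l+1}.$$

Lemma 5 then gives $\Gamma+G_l\le(1+\tau_l)(\Gamma+G_{l+1})$. Iterating,

$$G_1\le\Gamma\Big(\prod_{l\text{ perturbed}}(1+\tau_l)-1\Big)\qquad\text{under (G2)}.$$

The right side is always nonnegative. The product has expectation

$$\prod_{l=1}^T(1+\delta\tau_l)\le\exp(2\delta\Lambda H)=\exp(1/10)\le9/8.$$

When (G2) fails, we use $G_1\le1+N\le2N$. By Claim 1, this case contributes at most $1/T$. ∎

*Proof of (c).* Let $d_s=d(e_{s-1},e_s)$. From Step 6,

$$\mathbb E\langle q,\ell^2\rangle\le\frac94\,\mathbb E\sum_{s=1}^N\frac{d_s}{p(y_s)}.$$

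Suppose the event of Claim 1 holds. Then $d_s\le\kappa\Lambda/m(s)$, and the transfers in Step 4 take place by Claim 2. If $m(s)\le T$, Lemma 4 gives $p(y_s)\ge1/(2BHm(s))$. If $m(s)=T+1$, we have $p(y_s)\ge1/T$. In both cases $d_s/p(y_s)\le2\kappa\Lambda BH$.

Outside that event, the sum is at most $NT$. Hence

$$\mathbb E\langle q,\ell^2\rangle\le\tfrac94\big(2\kappa\Lambda BHN+\tfrac12\big)\le V.$$

*Proof of (b).* For $0\le j\le J+1$, let

$$\psi_j=\mathbb E_\sigma\hat f(z+j\lambda D_\sigma)-\hat f(z).$$

Then $0\le\psi_j\le1$, the lower bound being Jensen's inequality. The point $z+j\lambda D_\sigma+\lambda D_{\sigma'}$ is a convex combination of $z+(j+1)\lambda D_\sigma$ and $z+(j+1)\lambda D_{\sigma'}$, with weights $j/(j+1)$ and $1/(j+1)$. Therefore

$$\mathbb E[\Gamma\mid j]\le\psi_{j+1}-\psi_j\le\psi_{j+1}.$$

By (4) and Claim 3,

$$\mathbb E[\langle q,\ell\rangle\mid j]\ge\hat f(z)+\psi_j-\tfrac18\psi_{j+1}-\tfrac1T.\tag{5}$$

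By Lemma 4, the mean of $f$ under $\pi$ is at most $\sum_lf(v_l)/(lH)$, whether or not the transfers take place. Given $\sigma$ and $j$, this sum has expectation $\hat f(Y)+\delta\Gamma$. Step 5 then gives

$$\mathbb E[f(X)\mid j]\le\hat f(z)+\tfrac12\psi_j+\tfrac\delta2\psi_{j+1}+N\alpha.\tag{6}$$

Subtract (5) from (6), use $\delta\le1/4$, and average over $j$:

$$\mathbb Ef(X)-\mathbb E\langle q,\ell\rangle\le N\alpha+\frac1T+\frac1{1-2^{-J}}\sum_{j=1}^J\big(2^{-j-2}\psi_{j+1}-2^{-j-1}\psi_j\big).$$

The sum telescopes to at most $2^{-J-2}$. The right side is thus at most $N\alpha+2/T\le2N\alpha$. ∎

### 3.2 Algorithm for adversarial losses

The learner maintains a point of $\mathcal Q$. After each call to Explore, it reweights one local distribution and restores consistency by a projection. Let $q^{\mathrm u}\in\mathcal Q$ be the family of uniform distributions.

**Algorithm 2: Mirror descent on local distributions**

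*Input:* a step size $\eta$. Start with $q^1=q^{\mathrm u}$. For $t=1,\dots,T$:

1. Run Explore$(q^t,3\eta)$. It plays $x^t$ and returns $\ell^t$, a function of the coordinates in some $I_t\in\mathcal I$.
2. Let $Z_t=\langle q^t,(1+\eta\ell^t)^{-1}\rangle$. Set $\tilde q_I=q^t_I$ for $I\ne I_t$, and
$$\tilde q_{I_t}(a)=\frac{q^t_{I_t}(a)}{Z_t\,(1+\eta\ell^t(a))}.$$
3. Find $q'\in\mathcal Q$ whose entries are within $1/(k^3T)$ of those of $q^*=\arg\min_{q\in\mathcal Q}\mathrm{KL}(q\|\tilde q)$.
4. Set $q^{t+1}=(1-1/T)\,q'+q^{\mathrm u}/T$.

Lemma 6 gives $|\eta\ell^t|\le1/2$, so Step 2 is well defined. Step 3 is a convex program over an explicit polytope with at most $n^3k^3$ variables. Its objective is strongly convex by Pinsker's inequality, so the ellipsoid method [14] reaches the required accuracy in polynomial time.

**Theorem 1.** *Let $1\le S\le T$ and $\beta\in(0,1)$, and put $K=3Sn^3\ln(k^3T)+3\ln(3/\beta)$. If $T>16KV$, run Algorithm 2 with $\eta=\sqrt{K/(VT)}$; otherwise play arbitrarily. The running time is $\mathrm{poly}(n,k,T)$. Against any adaptive adversary, with probability at least $1-\beta$,*

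$$R_S\le4\sqrt{KVT}=O\Big(n^{7/2}\sqrt{SkT}\,\log^{13/2}\frac{nkT}\beta\Big).$$

*Proof.* If $T\le16KV$, the bound is at least $T$. Otherwise $1/T\le\eta\le1/(4V)$, so $\alpha=3\eta$ is a valid input to Explore.

For $x\in\mathcal X$, let $\Phi(x,q)=-\sum_I\ln q_I(x_I)$. This is the divergence from the point masses at $x$ to $q$. Every entry of $q^t$ is at least $1/(k^3T)$, so

$$0\le\Phi(x,q^t)\le n^3\ln(k^3T).$$

The Pythagorean inequality for Bregman projections [7] states that $\mathrm{KL}(q\|q^*)+\mathrm{KL}(q^*\|\tilde q)\le\mathrm{KL}(q\|\tilde q)$ for all $q\in\mathcal Q$. In particular, $\Phi(x,q^*)\le\Phi(x,\tilde q)$. Steps 3 and 4 give $q^{t+1}\ge(1-1/T)q^*$ entrywise. Therefore

$$\Phi(x,q^{t+1})\le\Phi(x,q^t)+\ln(1+\eta\ell^t(x))+\ln Z_t+2n^3/T.$$

Sum this over each interval on which the comparator $(o^t)$ is constant:

$$-\sum_t\ln Z_t\le\sum_t\ln(1+\eta\ell^t(o^t))+Sn^3\ln(k^3T)+2n^3.\tag{7}$$

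Write $\bar f_t=\mathbb E_tf^t(x^t)$. We apply Lemma 2 three times, each with failure probability $\beta/3$.

First, Lemma 6(a) gives $\mathbb E_t[1+\eta\ell^t(o^t)]\le\exp(\eta f^t(o^t))$ for each fixed comparator. There are at most $(Tk^n)^S$ comparators. By a union bound, all of them satisfy

$$\sum_t\ln(1+\eta\ell^t(o^t))\le\eta\sum_tf^t(o^t)+S\ln(Tk^n)+\ln(3/\beta).\tag{8}$$

Second, $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Parts (b) and (c) of Lemma 6 give $\mathbb E_tZ_t\le\exp(-\eta\bar f_t+\eta^2(6N+2V))$. Hence

$$\eta\sum_t\bar f_t\le-\sum_t\ln Z_t+\eta^2T(6N+2V)+\ln(3/\beta).\tag{9}$$

Third, $\mathbb E_t\exp(\eta f^t(x^t))\le\exp(\eta\bar f_t+\eta^2)$, so

$$\eta\sum_tf^t(x^t)\le\eta\sum_t\bar f_t+\eta^2T+\ln(3/\beta).\tag{10}$$

Combine (7)–(10). Both $2n^3$ and $S\ln(Tk^n)$ are at most $Sn^3\ln(k^3T)$, and $1+6N\le V$. We obtain

$$R_S\le3\eta VT+K/\eta=4\sqrt{KVT}.\qquad∎$$

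**Remark 1.** Every function of $x_1$ alone is submodular, so the problem contains the $k$-armed bandit. Applying the lower bound of [1] on $S$ consecutive blocks gives expected regret $\Omega(\sqrt{SkT})$ for $T\ge Sk$. The dependence of Theorem 1 on $S$, $k$ and $T$ is thus optimal up to logarithms.

## 4 Bandit Submodular Minimization over the Hypercube $[0,1]^n$

The protocol and the regret are as before, with $[0,1]^n$ in place of $\mathcal X$. The algorithm restricts its decisions to a grid and runs Algorithm 2.

**Theorem 2.** *Let $1\le S\le T$ and $\beta\in(0,1)$. Suppose each loss $F^t:[0,1]^n\to[0,1]$ is submodular and $1$-Lipschitz in the $\ell_\infty$ norm. There is an algorithm with running time $\mathrm{poly}(n,T)$ such that, against any adaptive adversary and with probability at least $1-\beta$,*

$$R_S=\tilde O\big(n^{7/3}S^{1/3}T^{2/3}\big).$$

*Proof.* If $T\le Sn^7$, the bound is trivial. Otherwise let $k=\lceil(T/(Sn^7))^{1/3}\rceil\ge2$. The functions $f^t(x)=F^t(x/k)$ are submodular on $\mathcal X$, so Theorem 1 applies to them.

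Round each comparator point down to the grid. This moves each coordinate by at most $1/k$ and does not increase the number of changes. The regret is therefore at most $T/k+\tilde O(n^{7/2}\sqrt{SkT})$. Both terms have the stated order. ∎

**Remark 2.** For $n=1$ and $S=1$, regret $\Omega(T^{2/3})$ is unavoidable even for stochastic losses [6]. Concatenating $S$ such instances gives $\Omega(S^{1/3}T^{2/3})$.

## 5 Stochastic and Adversarial Losses with One Algorithm

We return to $\mathcal X$ and bound the expected regret against a fixed point,

$$\bar R(x)=\mathbb E\sum_{t=1}^T\big(f^t(x^t)-f^t(x)\big).$$

Following Zimmert and Seldin [30], we say that the *gap condition* holds with parameters $x^*\in\mathcal X$, $\Delta\in(0,1]$ and $C\ge0$ if

$$\bar R(x^*)\ge\Delta\sum_{t=1}^T\Pr[x^t\ne x^*]-C.\tag{11}$$

For example, let $f$ satisfy $f(x)\ge f(x^*)+\Delta$ for all $x\ne x^*$. In the stochastic case $f^t=f$, condition (11) holds with $C=0$. More generally, it holds for submodular losses with $\sum_t\|f^t-f\|_\infty\le C/2$.

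**Algorithm description.** We combine Explore with follow-the-regularized-leader, using the learning rate of [19]. Let $\operatorname{Ent}(q)$ be the sum of the Shannon entropies of the $q_I$. Put

$$U=3n^3\ln(ekT),\qquad W=VHU=O(n^7k\log^{14}(nkT)),\qquad\nu=\sqrt{VH/U}.$$

Note that $0\le\operatorname{Ent}(q)\le U$. If $T\le W$, the learner plays arbitrarily. Otherwise it proceeds as follows.

**Algorithm 3: Regularized leader on local distributions**

Start with $\mu_1=6N+\nu$. For $t=1,\dots,T$:

1. Let $\bar q^t$ minimize $\Psi_t(q)=\sum_{s<t}\langle q,\ell^s\rangle-\mu_t\operatorname{Ent}(q)$ over $\mathcal Q$. Compute $q^t\in\mathcal Q$ such that $\|q^t-\bar q^t\|_1$ and $|\operatorname{Ent}(q^t)-\operatorname{Ent}(\bar q^t)|$ are at most $1/(T(3T+\nu))$.
2. Run Explore$(q^t,\alpha_t)$ with $\alpha_t=\max\{1/T,\,3/(2\mu_t)\}$. It plays $x^t$ and returns $\ell^t$.
3. Set $h_t=\operatorname{Ent}(q^t)/U$, $\ \Sigma_t=1+\sum_{s\le t}h_s$, and $\mu_{t+1}=\mu_t+\nu/\sqrt{\Sigma_t}$.

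Step 1 is again a strongly convex program that needs only inverse polynomial accuracy.

**Theorem 3.** *Algorithm 3 runs in time $\mathrm{poly}(n,k,T)$. Against any adaptive adversary,*

$$\bar R(x)\le9\sqrt{WT}=\tilde O(n^{7/2}\sqrt{kT})\qquad\text{for every }x\in\mathcal X.$$

*If the gap condition holds, then without knowing $\Delta$ or $C$ it also achieves*

$$\bar R(x^*)\le\frac{118\,W}\Delta+20\sqrt{\frac{WC}\Delta}.$$

*Proof.* Both bounds are trivial for $T\le W$, so assume $T>W$. Then $\alpha_t\le1/(4N)$, and Lemma 6 gives $|\ell^t|\le\min\{\mu_t,3T/2\}$. Define $\bar q^{T+1}$, $q^{T+1}$ and $h_{T+1}$ by the same rules as in the algorithm.

**Claim 4.** *For every $x\in\mathcal X$, we have $\bar R(x)\le W+5\sqrt{W\,\mathbb E\Sigma_T}$.*

*Proof of claim.* The minimizer $\bar q^t$ has positive entries, because $q^{\mathrm u}\in\mathcal Q$ and entropy has infinite slope at zero. First-order optimality gives

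$$\Psi_t(q)\ge\Psi_t(\bar q^t)+\mu_t\mathrm{KL}(q\|\bar q^t)\qquad\text{for all }q\in\mathcal Q.$$

Keep only the term of the divergence for a set of coordinates that determines $\ell^t$. The Gibbs variational inequality, followed by $e^{-y}\le1-y+y^2$ for $|y|\le1$, gives

$$\langle q,\ell^t\rangle+\mu_t\mathrm{KL}(q\|\bar q^t)\ge-\mu_t\ln\langle\bar q^t,e^{-\ell^t/\mu_t}\rangle\ge\langle\bar q^t,\ell^t\rangle-\frac{\langle\bar q^t,(\ell^t)^2\rangle}{\mu_t}.$$

Taking $q=\bar q^{t+1}$ in both displays, we get

$$\Psi_{t+1}(\bar q^{t+1})-\Psi_t(\bar q^t)\ge\langle\bar q^t,\ell^t\rangle-\frac{\langle\bar q^t,(\ell^t)^2\rangle}{\mu_t}-(\mu_{t+1}-\mu_t)\operatorname{Ent}(\bar q^{t+1}).$$

By the accuracy in Step 1, replacing $\bar q^t,\bar q^{t+1}$ by $q^t,q^{t+1}$ changes the right side by at most $1/T$. Sum over $t$, and use $\Psi_{T+1}(\bar q^{T+1})\le\sum_t\ell^t(x)$ and $\Psi_1\ge-\mu_1U$:

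$$\sum_t\big(\langle q^t,\ell^t\rangle-\ell^t(x)\big)\le1+\mu_1U+\sum_t\frac{\langle q^t,(\ell^t)^2\rangle}{\mu_t}+\nu U\sum_t\frac{h_{t+1}}{\sqrt{\Sigma_t}}.$$

Since $\mu_t\ge\nu t/\sqrt{\Sigma_T}$, we have $\sum_t1/\mu_t\le H\sqrt{\Sigma_T}/\nu$. Since $\Sigma_t\ge h_1+\dots+h_{t+1}$, we also have

$$\sum_t\frac{h_{t+1}}{\sqrt{\Sigma_t}}\le2\sqrt{h_1+\dots+h_{T+1}}\le2\sqrt{\Sigma_T}.$$

The quantities $q^t$, $\mu_t$ and $\alpha_t$ are fixed before round $t$. Take expectations and apply Lemma 6(a)–(c), using $2N\alpha_t\le2N/T+3N/\mu_t$ and $3N\le V$. This yields

$$\bar R(x)\le1+2N+6NU+\Big(\frac{2VH}\nu+3\nu U\Big)\mathbb E\sqrt{\Sigma_T}\le W+5\sqrt{W\,\mathbb E\Sigma_T}.\qquad∎$$

The adversarial bound follows from Claim 4, since $\Sigma_T\le2T$ and $W<T$.

Now assume (11), and let $\rho_t=\mathbb E_t\mathbb 1[x^t\ne x^*]$. By Lemma 6(d), each $q^t_{\{i\}}$ has mass $\varepsilon\le4\rho_t$ outside the label $x_i^*$. Its entropy is therefore at most

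$$\varepsilon\ln(ek/\varepsilon)\le\varepsilon\ln(ekT)+1/T.$$

Subadditivity of entropy gives $h_t\le4\rho_t+1/T$. Writing $\bar R=\bar R(x^*)$, condition (11) then gives $\mathbb E\Sigma_T\le2+4(\bar R+C)/\Delta$.

We may assume $\bar R>0$. By Claim 4,

$$\bar R\le9W+10\sqrt{W\bar R/\Delta}+10\sqrt{WC/\Delta}\le9W+\frac{\bar R}2+\frac{50W}\Delta+10\sqrt{WC/\Delta}.$$

Rearranging and using $\Delta\le1$ completes the proof. ∎

**Remark 3.** For $C=0$ the bound is $\tilde O(n^7k/\Delta)$. Its dependence on $k$ and $\Delta$ matches the asymptotic lower bound $\Omega(k\log T/\Delta)$ for $n=1$ [21].

## 6 Conclusion

We gave polynomial-time algorithms for bandit submodular minimization that match the one-dimensional regret rates up to a polynomial in $n$ and logarithmic factors. The guarantees cover adaptive adversaries, changing comparators and stochastic losses with a gap. They all follow from Lemma 6, which reduces the problem to linear losses on distributions over triples of coordinates.

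The results are theoretical. The constants and logarithmic factors are large, each round solves a convex program with up to $n^3k^3$ variables, and we do not claim that the power of $n$ is optimal. Natural next steps are to lower that power while keeping polynomial running time, and to replace the projection by a cheaper update.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.
3. F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 2019.
4. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
5. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.
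6. S. Bubeck, G. Stoltz, J. Y. Yu. Lipschitz bandits without the Lipschitz constant. *ALT*, 2011.
7. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*, Chapter 11. Cambridge University Press, 2006.
8. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.
9. P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
10. V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
11. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
12. A. A. Farzin, P. Braun, I. Shames. Bandit online submodular minimisation using zeroth-order oracles. arXiv:2611.22130, 2026.
13. H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
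14. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. E. Hazan, S. Kale. Online submodular minimization. *JMLR*, 2012.
16. M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
17. H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 2003.
18. S. Ito. Revisiting online submodular minimization: gap-dependent regret bounds, best of both worlds and adversarial robustness. *ICML*, 2022.
19. S. Ito, T. Tsuchiya, J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.
20. R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.
21. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
22. T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.
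23. X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. Preprint, 2025.
24. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
25. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NIPS*, 2015.
26. H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
27. Nguyễn Kim Thắng, A. Srivastav. Online non-monotone DR-submodular maximization. arXiv:1909.11426, 2019.
28. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
29. K. Yokoyama, S. Ito, T. Matsuoka, K. Kimura, M. Yokoo. Online $\mathrm L^\natural$-convex minimization. arXiv:2404.17158, 2024.
30. J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
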